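\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Exact Exponent of Binary Space Partitions for Disjoint Boxes Using Hierarchical Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, in every dimension $d$, the exponent of the worst-case size of a binary space partition (BSP) for $n$ disjoint axis-parallel boxes. The size is $n^{\tau_d+o(1)}$, where $\tau_d$ is the largest fractional cover number of an intersecting family on $d$ points. For $d=3,\dots,7$ the exponents are $3/2$, $5/3$, $9/5$, $2$ and $7/3$, and in general $\tau_d=(1-o(1))\sqrt d$. The earlier upper bounds known to us have exponents linear in $d$, and the earlier lower bounds are at most quadratic. We also determine the exponent for boxes of each prescribed dimension. Our approach is to grow a hierarchical structure in which each box carries a weight exponential in the number of coordinates still needed to describe it. The algorithm uses only axis-parallel cuts, while the matching lower bound holds for arbitrary hyperplanes. Finally, for boxes that tile a region, we show that the exponent for axis-parallel BSPs lies between $\Omega(\sqrt d/\log^2 d)$ and $\sqrt d$. The earlier bounds for tilings were a constant and $(d+1)/3$.
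\end{abstract}

\section{Introduction}
We study binary space partitions \cite{FKN,PY90}. A BSP cuts space by a hyperplane and then cuts the two sides recursively, until the given objects are separated from each other. A cut may pass through many objects, so the number of cells can far exceed the number $n$ of objects. The basic question is how large it must be in the worst case.

Axis-parallel boxes are a classical case, and they also arise in learning. An axis-parallel BSP is a decision tree with threshold tests. Hence, the question asks how large a tree is needed to express $n$ mutually exclusive rules on $d$ real features. This quantity enters the risk bounds for optimal regression trees \cite{CG}. It also enters the contextual bandit algorithm of Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat \cite{HSB}, whose regret depends on the number $A_R$ of splittings needed to model a partition with $R$ regions.

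The weighting in our upper bound resembles that of \cite{HSB}. There, a node of a hierarchy may be divided according to any of several groups of children. Each expert has a prior weight that is exponential in its description complexity, and each node stores the total weight of the experts defined over it. We put weights on boxes, and measure the complexity of a box by the number of coordinates in which it does not yet span the node. Our exponent has the opposite sign, so that complex boxes are heavy. A box then loses weight either by leaving a node or by becoming simpler in it. Disjointness guarantees a small child group in which every child is much lighter than its parent.

\subsection{Prior Art}
Paterson and Yao \cite{PY90} constructed BSPs of size $O(n^{d-1})$ for disjoint $(d-1)$-simplices in $\mathbb R^d$, $d\ge3$. This is tight for $d=3$, by a construction going back to Chazelle \cite{Cha}. For axis-parallel objects they obtained $\Theta(n)$ in the plane, $\Theta(n^{3/2})$ for rectangles in $\mathbb R^3$, and $O(n^{d/(d-1)})$ for segments in $\mathbb R^d$ \cite{PY92}.

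Dumitrescu, Mitchell and Sharir \cite{DMS} proved the bound $O(n^{d/(d-k)})$ for $k$-dimensional boxes, $k<d$. This bound does not use disjointness, and they showed that it is tight for disjoint boxes when $k<d/2$. They also obtained $\Theta(n^{5/3})$ for disjoint boxes with $(d,k)=(4,2)$. The remaining cases with $d\geq4$ and $k\ge d/2$ were left open; see also the survey \cite{Toth}. We know of no earlier super-quadratic lower bound for disjoint boxes or simplices in any dimension.

For boxes that tile a region, Hershberger, Suri and T\'oth \cite{HST} proved the bound $O(n^{(d+1)/3})$, which is tight for $d=3$. Their lower bound for axis-parallel BSPs has an exponent that tends to $(1+\sqrt5)/2$ as $d$ grows.

Several of our tools come from elsewhere. Cutting one coordinate after another at quantiles of box faces appears in \cite{OY,DMS}, and weighted faces appear in \cite{Chan}. Volume arguments against convex decompositions go back to \cite{Cha}. The analysis of parallel joins in \cite{BKS} allots slabs to coordinates by a fractional cover, and proves optimality by a fractional matching and a H\"older-type inequality. Fractional covers of intersecting families are classical in the study of hypergraphs, covering designs and quorum systems \cite{Fur,Mills,NW}, so the numerical values of $\tau_d$ are not new. Our tilings use the pointers of G\"o\"os, Pitassi and Watson \cite{GPW} and the alternating compositions of Ambainis, Kokainis and Kothari \cite{AKK}.

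\subsection{Contributions}
\begin{itemize}
\item We determine the exponent of the worst-case BSP size for disjoint $k$-dimensional boxes in $\mathbb R^d$, for all $0\le k\le d$.
\item We show that arbitrary hyperplanes give the same worst-case exponent as axis-parallel ones. The size is super-quadratic from $d=7$ on, and its exponent is unbounded in $d$.
\item For tilings, we improve the upper bound of \cite{HST} for every $d\ge5$. We determine the exponent for axis-parallel BSPs up to a factor $O(\log^2d)$.
\end{itemize}

\subsection{Organization of the Paper}
Section \ref{sec:prob} defines the problem and the exponent. Section \ref{sec:low} gives the lower bound. Section \ref{sec:up} gives the matching algorithm and evaluates the exponent in several examples. Section \ref{sec:tile} treats tilings, and Section \ref{sec:conc} concludes.

\section{Problem Description}\label{sec:prob}
We fix the dimension $d$.\footnote{Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$, except in statements about the growth of an exponent with $d$. We write $[d]=\{1,\dots,d\}$, and $\log$ has base $2$ unless indicated.} A \emph{box} is a product $B=B_1\times\dots\times B_d$, where each $B_i$ is a bounded open interval or a single point. We regard a single point as its own endpoint. The dimension of $B$ is the number of its factors that are not points. The input is a family of $n$ pairwise disjoint boxes. Since boxes are relatively open, they may touch, and tilings are included.

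A BSP is a finite binary tree of open convex \emph{cells} with root $\mathbb R^d$. The two children of a cell are its intersections with the open sides of a hyperplane. The BSP is \emph{axis-parallel} if every hyperplane is orthogonal to a coordinate axis. Its \emph{size} is its number of leaves.\footnote{Size is sometimes defined as the number $F$ of fragments into which the objects are cut. Theorem \ref{thm:up} bounds this number as well. Our lower bounds also apply to it: after deleting every cut that contains no fragment and has no fragment on one side, at most $2F$ leaves remain.}

A cell is \emph{finished} if it lies inside a box or is disjoint from all boxes. A BSP \emph{resolves} the input if all its leaves are finished. It \emph{separates} the input if each leaf meets at most one box. Resolving implies separating. We prove upper bounds for resolving BSPs and lower bounds for separating ones.

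A nonempty family $\mathcal F$ of nonempty subsets of $[d]$ is \emph{intersecting} if any two members have a common element. A \emph{fractional cover} of $\mathcal F$ is a vector $y\ge0$ with $\sum_{i\in S}y_i\ge1$ for all $S\in\mathcal F$. A \emph{fractional matching} is a vector $x\ge0$, indexed by $\mathcal F$, with $\sum_{S\ni i}x_S\le1$ for all $i$. By linear programming duality,
\begin{equation}
\tau^*(\mathcal F)\triangleq\min_y\sum_i y_i=\max_x\sum_S x_S\ \geq 1.
\end{equation}
For $0\le k\le d$, we define
\begin{equation}\label{eq:tau}
\tau(d,k)\triangleq\max_{\mathcal F}\tau^*(\mathcal F),\qquad \tau_d\triangleq\tau(d,d),
\end{equation}
where $\mathcal F$ ranges over the intersecting families whose members have at least $d-k$ elements. Our goal is to show that $\tau(d,k)$ is the exponent for $k$-dimensional boxes.

\section{A Lower Bound Based on Intersecting Families}\label{sec:low}
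For $S\subseteq[d]$ and $p\in(0,1)^S$, consider the flat box
\begin{equation}\label{eq:flat}
B(S,p)=\{z\in(0,1)^d:\ z_i=p_i\text{ for all }i\in S\}.
\end{equation}
If $S$ and $S'$ intersect, then $B(S,p)$ and $B(S',p')$ are disjoint for generic $p$ and $p'$. Hence, for each member $S$ of an intersecting family, we can place many well-spread flats without creating an intersection. A convex set that avoids them has a small projection on each $S$, and therefore a small volume.

\begin{theorem}\label{thm:low}
Let $0\le k\le d$ and $\tau=\tau(d,k)$. For every large $n$, the following hold.
\begin{enumerate}
\item[(a)] Some family of at most $n$ disjoint $k$-dimensional boxes forces every separating BSP to have size $\Omega((n/\log n)^{\tau})$.
\item[(b)] Some such family forces every axis-parallel separating BSP to have size $\Omega(n^\tau)$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix \ref{app:low}.

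The proof of (a) uses only that the leaves are convex and cover the unit cube up to measure zero. It therefore applies to every convex decomposition. The affine hulls of the flats are also pairwise disjoint. Enclosing each flat in a simplex within its affine hull gives the same bound for disjoint simplices.

This construction suggests a first algorithm: take an optimal fractional cover $y$, and cut coordinate $i$ into about $n^{y_i}$ slabs. For general boxes, however, there is no fixed family $\mathcal F$ to cover. A box may be short in some coordinate relative to one cell and span a smaller cell in that coordinate. The relevant family thus changes with position and scale. We next handle these changes with a weighted hierarchy.

\section{Hierarchical Structures}\label{sec:up}
In this section all boxes have dimension at most $k$, and $\tau=\tau(d,k)$. Every cell is a product $C=C_1\times\dots\times C_d$ of open, possibly unbounded intervals. For a box $B$ that meets $C$, we define its \emph{support} as
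\begin{equation}
S(B,C)\triangleq\{i\in[d]:\ C_i\not\subseteq B_i\}.
\end{equation}
If $i\in S(B,C)$, then $B_i$ has an endpoint in $C_i$. If $B$ meets $C'\subseteq C$, then $S(B,C')\subseteq S(B,C)$. Let $\mathcal F(C)$ be the family of supports of the boxes meeting $C$, and let $n_S(C)$ be the number of these boxes with support $S$.

\begin{proposition}\label{prop:int}
If $C$ is unfinished, then $\mathcal F(C)$ is intersecting and $\tau^*(\mathcal F(C))\le\tau$.
\end{proposition}
\begin{proof}
Some box meets $C$ and no box contains it, so $\mathcal F(C)$ and its members are nonempty. Let $B\ne B'$ meet $C$. Since they are disjoint, $B_i\cap B_i'=\emptyset$ for some $i$. Both factors meet $C_i$, so neither contains it, and $i$ lies in both supports. Finally, every coordinate in which $B$ is a point belongs to its support. Hence, each support has at least $d-k$ elements.
\end{proof}

\subsection{A Weighted Splitting Algorithm}
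Fix a parameter $r>2$. Each fractional cover of $\mathcal F(C)$ yields a group of children for $C$, and we choose the group given by an optimal cover. Its size is at most
\begin{equation}
\Psi\triangleq2^{d(2d+1)}r^{\tau}.
\end{equation}

\begin{proposition}\label{prop:split}
An unfinished cell $C$ can be divided by successive axis-parallel cuts into at most $\Psi$ cells with the following property. For each resulting cell $C'$ and each $S\in\mathcal F(C)$, at most $n_S(C)/r$ of the boxes $B$ meeting $C'$ satisfy $S(B,C')=S(B,C)=S$. All cuts are at endpoints of the boxes.
\end{proposition}
The proof is given in Appendix \ref{app:split}.

Proposition \ref{prop:split} says nothing about boxes whose support shrinks, and these may survive in every child. To account for them, we give each cell the weight
\begin{equation}\label{eq:w}
w(C)\triangleq\sum_{B:\,B\cap C\ne\emptyset}r^{|S(B,C)|}.
\end{equation}
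Consider a child $C'$ of $C$. By Proposition \ref{prop:split}, the boxes that keep their support contribute at most $\sum_S r^{|S|}n_S(C)/r=w(C)/r$ to $w(C')$. Every other box meeting $C'$ has lost a factor of at least $r$ from its own weight, so these also contribute at most $w(C)/r$. Hence,
\begin{equation}\label{eq:drop}
w(C')\le\frac2r\,w(C).
\end{equation}
The full procedure is Algorithm \ref{alg:main}.

\begin{algorithm}[t]
\caption{Weighted Hierarchical Splitting}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\rho=1+\lceil\sqrt{\log n}\,\rceil$ and $r=2^\rho$.
\STATE Start with the single cell $\mathbb R^d$, at level $0$.
\WHILE{some leaf $C$ is unfinished}
\STATE Compute the family $\mathcal F(C)$ of supports.
\STATE Find an optimal fractional cover $y$ of $\mathcal F(C)$.
\STATE Divide $C$ using $y$, as in Proposition \ref{prop:split}.
\STATE Place the resulting cells one level below $C$.
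\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
For any $n\ge2$ disjoint boxes of dimension at most $k$ in $\mathbb R^d$, Algorithm \ref{alg:main} produces an axis-parallel resolving BSP of size at most
\begin{equation}\label{eq:up}
n^{\tau(d,k)}\,2^{O(\sqrt{\log n})}.
\end{equation}
The same bound holds for the number of pairs consisting of a node of the BSP and a box that meets it.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:up}]
The root has weight at most $nr^d$. By \eqref{eq:drop}, a cell at level $j$ has weight at most $nr^d(2/r)^j$. Let $h$ be the least integer for which $nr^d(2/r)^h<1$. Then
\begin{equation}
h(\rho-1)\le\log n+(d+1)\rho,
\end{equation}
and in particular $h=O(\sqrt{\log n})$. An unfinished cell has weight at least $1$, so no cell at level $h$ is unfinished. There are thus at most $\Psi^h$ leaves, and
\begin{align}
\log\Psi^h&=\tau h(\rho-1)+h\bigl(\tau+d(2d+1)\bigr)\nonumber\\
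&\le\tau\log n+O(\sqrt{\log n}).
\end{align}

For the second claim, the number of boxes meeting a cell is at most its weight. The division of one cell involves fewer than $2\Psi$ nodes of the binary tree. Hence, the number of pairs is at most
\begin{equation}
\sum_{j<h}2\Psi\cdot nr^d\,(2\Psi/r)^j\le2h\Psi^{h+1},
\end{equation}
where we used $2\Psi/r\ge1$ and the definition of $h$. Since $2h\Psi=2^{O(\sqrt{\log n})}$, this is again of the form \eqref{eq:up}.
\end{proof}

\begin{corollary}\label{cor:main}
For all $0\le k\le d$, the worst-case size of a smallest BSP for $n$ disjoint $k$-dimensional boxes in $\mathbb R^d$ is
\begin{equation}
n^{\tau(d,k)+o(1)}.
\end{equation}
This holds for separating and for resolving BSPs, with axis-parallel or with arbitrary cuts. For boxes of unrestricted dimension the exponent is $\tau_d$.
\end{corollary}

The exponent is a maximum over finitely many linear programs, so it is a computable rational number. We next evaluate it in several cases.

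\subsection{Example 1: Projective Planes}
Let a smallest member of an intersecting family have $s$ elements. Its indicator vector is a fractional cover, and so is the constant vector $1/s$. Therefore,
\begin{equation}\label{eq:sqrt}
\tau_d\le\max_{s\in[d]}\min\{s,d/s\}\le\sqrt d.
\end{equation}
Let $q$ be a prime power. The lines of the projective plane of order $q$ form an intersecting family on $q^2+q+1$ points, with the fractional matching $x\equiv1/(q+1)$. Deleting one point and the lines through it leaves $q^2$ lines, with the fractional matching $x\equiv1/q$. Both attain the first bound in \eqref{eq:sqrt}, so
\begin{equation}\label{eq:planes}
\tau_{q^2+q}=q,\qquad\tau_{q^2+q+1}=q+\frac1{q+1}.
\end{equation}

\subsection{Example 2: High Dimensions}
The sequence $\tau_d$ is nondecreasing, and the ratio of consecutive primes tends to $1$. Hence, \eqref{eq:sqrt} and \eqref{eq:planes} give
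\begin{equation}
\tau_d=(1-o(1))\sqrt d\qquad(d\to\infty).
\end{equation}

\subsection{Example 3: Dimensions up to Seven}
The first values are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$d$&2&3&4&5&6&7\\\hline
$\tau_d$&$1$&$3/2$&$5/3$&$9/5$&$2$&$7/3$
\end{tabular}
\end{center}
The cases $d=2,3$ follow from \eqref{eq:sqrt} and the family $\{12,13,23\}$. The cases $d=6,7$ are \eqref{eq:planes} with $q=2$.

For $d=4$, the family $\{12,13,14,234\}$ has the fractional matching $(1,1,1,2)/3$. For $d=5$, the family $\{12,13,145,234,235\}$ has the fractional matching $(1,1,3,2,2)/5$.

To see that these are optimal, let $d\in\{4,5\}$. A family containing a singleton has $\tau^*=1$, and a family whose members all have at least three elements has $\tau^*\le d/3$. In any other family, the two-element members form a triangle or a star. For a triangle, weight $1/2$ on its three vertices is a cover. For a star with center $1$ and leaves $2,\dots,j+1$, every member avoiding $1$ contains all the leaves and has at least three elements. If $d=4$, then $(2,1,1,1)/3$ is a cover. If $d=5$, then
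\[
\tfrac{(2,2,1,1,1)}4,\quad\tfrac{(3,2,2,1,1)}5,\quad\tfrac{(2,1,1,1,0)}3,\quad\tfrac{(3,1,1,1,1)}4
\]
are covers for $j=1,2,3,4$, respectively. Each has total at most $9/5$.

Thus, we recover the exponents $3/2$ of \cite{PY92} and $5/3$ of \cite{DMS}. For three-dimensional boxes in $\mathbb R^5$, the exponent is $9/5$, whereas $d/(d-k)=5/2$. The exponent first exceeds $2$ in dimension seven, where the hard instance comes from the Fano plane.

\subsection{Example 4: Boxes of Large Codimension}
Let $s=d-k\geq1$. The constant cover gives $\tau(d,k)\le d/s$. Put $a=\lceil\sqrt d\,\rceil$ and suppose that $s\ge2a$. Choose an $s$-element subset of $\mathbb Z_d$ containing the residues of $0,1,\dots,a-1$ and $a,2a,\dots,a^2$. Every residue is a difference of two of its elements, so its $d$ translates pairwise intersect. Giving weight $1/s$ to each translate shows that
\begin{equation}
\tau(d,k)=\frac d{d-k}\qquad\text{for }k\le d-2\lceil\sqrt d\,\rceil.
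\end{equation}
Hence, the exponent of \cite{DMS} remains optimal for disjoint boxes far beyond $k<d/2$. By \eqref{eq:sqrt}, it is not optimal once $d-k<\sqrt d$.

\section{Binary Space Partitions of Tilings}\label{sec:tile}
A \emph{tiling} is a family of disjoint $d$-dimensional boxes whose closures have a closed box as their union. Theorem \ref{thm:up} applies to tilings. By Example 3 and \eqref{eq:sqrt}, we have $\tau_d<(d+1)/3$ for all $d\ge5$, which improves on \cite{HST}.

Theorem \ref{thm:low} does not carry over, since filling the space between its flats already takes $\Omega(n^\tau)$ boxes. We instead start from a partition of a finite product space.

Let $X=\Sigma_1\times\dots\times\Sigma_N$ for finite alphabets $\Sigma_i$. A \emph{subcube} is a product of nonempty sets $Q_i\subseteq\Sigma_i$. Its support is $\{i:Q_i\ne\Sigma_i\}$, and its \emph{width} is the size of its support. An $(N;c,u,v)$-\emph{system} consists of such a space and the following three objects.
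\begin{enumerate}
\item A partition of $X$ into \emph{accepting} subcubes of width at most $u$ and \emph{rejecting} subcubes of width at most $v$.
\item A family $\mathcal Z$ of subcubes of width at most $c$, each disjoint from all accepting subcubes.
\item A strategy for answering adaptive queries to any $N-1$ distinct variables, after which the remaining variable has two special values. One puts the input in an accepting subcube, and the other puts it in a member of $\mathcal Z$.
\end{enumerate}
The members of $\mathcal Z$ may overlap, and they need not cover all rejected inputs. This freedom keeps the widths small under composition.

\begin{proposition}\label{prop:sys}
For every $j\ge0$, there is a system with
\[
N=4^j,\quad c=2^j,\quad u=(j+1)2^j,\quad v=\tbinom{j+2}2\,2^j.
\]
\end{proposition}
The proof is given in Appendix \ref{app:sys}.

\begin{theorem}\label{thm:tile}
Let $j=\lfloor\log_4d\rfloor$. For every large $n$, there is a tiling in $\mathbb R^d$ with at most $n$ boxes for which every axis-parallel separating BSP has size $\Omega(n^{\sigma})$, where
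\begin{equation}
\sigma=\frac{2^{j+1}}{(j+1)(j+2)}\ge\frac{\sqrt d}{(2+\log_4d)^2}.
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:tile}]
We may assume that $d=4^j$. Otherwise, we multiply all boxes by $(0,1)^{d-4^j}$ and restrict the BSP to a generic slice.

Take the system of Proposition \ref{prop:sys} and an integer $m$. In coordinate $i$, divide each of the intervals $(0,1),\dots,(m-1,m)$ into $|\Sigma_i|$ equal open pieces, labeled by the letters of $\Sigma_i$. For each subcube $Q$ of the partition, form all boxes of the following kind. In each coordinate $i$ of the support of $Q$, the box is a piece with label in $Q_i$. In every other coordinate it is $(0,m)$. These boxes tile $[0,m]^d$. Since $u\le v$, there are $O(m^v)$ of them.

Consider an axis-parallel separating BSP and one of the $m^d$ open unit cubes $U=U_1\times\dots\times U_d$ of the grid. We claim that some leaf has a vertex in $U$.

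Walk down from the root as follows. Suppose that the current node cuts coordinate $i$ at the value $a$. If $a\notin U_i$, move to the side containing $U$. If $a\in U_i$, move to the side containing a number $p_i\in U_i$, which is fixed the first time it is needed. To fix it, query variable $i$ and choose $p_i$ in the piece of $U_i$ labeled by the answer, avoiding all cut values. The strategy answers the first $d-1$ queries, and a $d$th query is answered arbitrarily. The walk ends at a leaf $L$ that meets $U$.

Suppose that fewer than $d$ variables were queried. Then $L$ contains every point of $U$ that agrees with the fixed numbers $p_i$. Continue querying until exactly one variable remains. Its two special values give inputs in different subcubes of the partition, and hence points of $L$ in different boxes. This contradicts separation.

Thus, for every $i$, some cut on the walk passes through $U_i$. The interval $L_i$ meets $U_i$ and omits this cut value, so it has an endpoint in $U_i$. This proves the claim.

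A leaf has at most $2^d$ vertices, so there are at least $(m/2)^d$ leaves. Taking $m=\Theta(n^{1/v})$ gives the exponent $d/v=\sigma$.
\end{proof}

These results also bound the parameter $A_R$ of \cite{HSB}. Consider the hierarchical structure whose nodes are the boxes of a grid and whose child groups are all cuts of a box into two. By Theorem \ref{thm:up}, every partition of the grid into $R$ boxes is modeled with at most $R^{\tau_d+o(1)}$ splittings, whatever the resolution of the grid. By Theorem \ref{thm:tile}, some partitions need $\Omega(R^\sigma)$ splittings.

\section{Concluding Remarks}\label{sec:conc}
We determined the worst-case BSP exponent for disjoint boxes of every dimension in every $\mathbb R^d$. Disjointness forces the supports in each cell to intersect, and the lower bound shows that nothing further can be gained from it in the exponent. A weight exponential in the support size lets the hierarchy follow the changing family of supports at a subpolynomial cost.

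Two gaps remain. We do not know whether the factor $2^{O(\sqrt{\log n})}$ in Theorem \ref{thm:up} can always be removed. For tilings, we determined the exponent only up to a factor $O(\log^2d)$, and our lower bound there is restricted to axis-parallel cuts.

\appendices
\section{Proof of Theorem \ref{thm:low}}\label{app:low}
We use four published facts.
\begin{itemize}
\item[(F1)] A bounded open convex set $K\subset\mathbb R^s$ contains an open ellipsoid of volume at least $s^{-s}\vol K$ \cite{John}.
\item[(F2)] With probability tending to $1$, a sample of $m$ independent uniform points in $(0,1)^s$ meets every ellipsoid in the cube of volume at least $c_s(\log m)/m$. This is the $\varepsilon$-net theorem \cite{HW}, since ellipsoids have finite VC dimension.
\item[(F3)] For every $m$, some $m$ points in $[0,1]^s$ meet every open axis-parallel box in the cube of volume at least $c_s'/m$ \cite{RT}.
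\item[(F4)] If $x$ is a fractional matching and $f_S\ge0$ are integrable functions on $(0,1)^S$, then Finner's inequality \cite{Fin} states that
\[
\int_{(0,1)^d}\prod_Sf_S(z_S)^{x_S}\,dz\le\prod_S\Bigl(\int f_S\Bigr)^{x_S}.
\]
\end{itemize}
Let $\mathcal F$ attain the maximum in \eqref{eq:tau}, let $x$ be a fractional matching of total $\tau$, and put $m=\lfloor n/2^d\rfloor$.

\emph{Part (a).} For each $S\in\mathcal F$, draw a set $P_S$ of $m$ uniform points in $(0,1)^S$, all independently. An open ellipsoid contains two disjoint copies of itself scaled by $1/2$. Hence, by (F1) and (F2), we can fix an outcome with the following two properties, for some $\varepsilon=O((\log m)/m)$.
\begin{itemize}
\item All coordinates of all the points are distinct.
\item For each $S\in\mathcal F$, every open convex subset of $(0,1)^S$ of volume at least $\varepsilon$ contains two points of $P_S$.
\end{itemize}

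Take the flats $B(S,p)$ of \eqref{eq:flat} for $S\in\mathcal F$ and $p\in P_S$. There are at most $n$ of them. Any two fix a common coordinate at different values, so they are disjoint. Each has dimension $d-|S|\le k$. We enlarge it to dimension exactly $k$ by replacing some point factors with open intervals around them, short enough to preserve disjointness.

Let $K$ be the intersection of $(0,1)^d$ with a leaf of a separating BSP, and let $K_S$ be its projection on the coordinates in $S$. This projection is open and convex. If $p\in P_S\cap K_S$, then $K$ meets $B(S,p)$. Hence, $K_S$ contains at most one point of $P_S$, and $\vol K_S<\varepsilon$. Applying (F4) to the indicators of the projections gives
\begin{equation}
\vol K\le\prod_{S\in\mathcal F}(\vol K_S)^{x_S}\le\varepsilon^\tau.
\end{equation}
The leaves cover the unit cube up to measure zero, so there are at least $\varepsilon^{-\tau}$ of them.

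\emph{Part (b).} Now each $K_S$ is an axis-parallel box, so the second property is needed only for such boxes. Take $P_S$ from (F3). Move each coordinate by less than $1/(4m)$, so that all coordinates become distinct and lie in $(0,1)$. Put
\[
\varepsilon=2^{d+1}\max\{1,c_1',\dots,c_d'\}/m.
\]
A box in $(0,1)^S$ of volume at least $\varepsilon$ has all sides at least $1/m$. Its concentric copy scaled by $1/2$ contains two disjoint open boxes of volume at least $c'_{|S|}/m$. Each of them contains an unmoved point, and both points stay in the original box after the move. The argument of part (a) now gives $\varepsilon^{-\tau}=\Omega(n^\tau)$ leaves.\hfill$\square$

\section{Proof of Proposition \ref{prop:split}}\label{app:split}
By Proposition \ref{prop:int}, an optimal fractional cover $y$ of $\mathcal F(C)$ has $\sum_iy_i\le\tau$. Put $q_i=\lceil2^dr^{y_i}\rceil$.

A \emph{mark of type $S$} is a box $B$ with $S(B,C)=S$, together with a choice of an endpoint $e_i\in C_i$ of $B_i$ for each $i\in S$. There are at most $2^dn_S(C)$ marks of type $S$. Such a mark \emph{lies in} a cell $C'\subseteq C$ if $e_i\in C_i'$ for all $i\in S$.

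We first record a fact about quantiles. Given $t$ real numbers, with repetitions allowed, and an integer $q\ge1$, we can cut the line at no more than $q-1$ of them so that each resulting open interval contains at most $t/q$ of the numbers. Indeed, let $b=\lfloor t/q\rfloor+1$ and cut at the numbers of rank $b,2b,\dots$. There are $\lfloor t/b\rfloor<q$ such ranks, and each open interval contains at most $b-1$ numbers.

We process the coordinates $i=1,\dots,d$ in order. In step $i$, we treat each current cell separately. For each type $S\ni i$, we apply the quantile fact with $q=q_i$ to the values $e_i$ of the marks of type $S$ lying in that cell. We then cut the cell in coordinate $i$ at all the values obtained.

Step $i$ divides each cell into at most $2^dq_i\le2^{2d+1}r^{y_i}$ slabs. The final number of cells is therefore at most
\begin{equation}
\prod_{i=1}^d2^{2d+1}r^{y_i}\le\Psi.
\end{equation}
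If $i\in S$, each slab in step $i$ receives at most a fraction $1/q_i$ of the marks of type $S$ in the cell being cut. If $i\notin S$, it receives at most all of them. Hence, the number of marks of type $S$ in a final cell $C'$ is at most
\begin{equation}
\frac{2^dn_S(C)}{\prod_{i\in S}q_i}\le\frac{n_S(C)}{r^{\sum_{i\in S}y_i}}\le\frac{n_S(C)}r,
\end{equation}
where we used that $S$ is nonempty and that $y$ is a cover.

Finally, suppose that $B$ meets $C'$ and $S(B,C')=S(B,C)=S$. Then $B_i$ has an endpoint in $C_i'$ for every $i\in S$, so some mark of $B$ lies in $C'$. There are thus at most $n_S(C)/r$ such boxes.\hfill$\square$

\section{Proof of Proposition \ref{prop:sys}}\label{app:sys}
For $j=0$, take $X=\{0,1\}$, accept $\{1\}$, reject $\{0\}$, and let $\mathcal Z=\{\{0\}\}$. This is a $(1;1,1,1)$-system.

We describe two ways of combining two copies of an $(N;c,u,v)$-system. Below, $A,A'$ range over its accepting subcubes, $R,R'$ over its rejecting subcubes, and $Z,Z'$ over $\mathcal Z$. In both constructions, the first $N-1$ queries to each copy are answered by the given strategy. During the first $2N-1$ queries, exactly one copy has all its variables queried. We call it the \emph{completed} copy, and we specify its last answer.

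\emph{Conjunction.} On $X\times X$, accept the subcubes $A\times A'$, and reject $R\times X$ and $A\times R'$. The new family consists of all $Z\times X$ and $X\times Z$. Its members avoid the accepting subcubes.

The completed copy receives its accepting value. The two special values of the remaining variable then put the input in some $A\times A'$ and in a member of the new family, respectively. We obtain a $(2N;c,2u,u+v)$-system.

\emph{Disjunction with pointers.} Let $\widetilde X$ have the alphabets $\Sigma_i\times(\mathcal Z\cup\{\bot\})$, so that each variable also carries a pointer, which may be blank. For a subcube $Q$ of $X$, let $\widetilde Q$ be the subcube of $\widetilde X$ with values in $Q$ and unrestricted pointers. It has the same width as $Q$.

Divide each $\widetilde{A'}$ into subcubes $A'_\lambda$ by fixing the pointers $\lambda$ on the support of $A'$. This does not change the width. Let $Z(\lambda)$ be the first nonblank pointer in $\lambda$, and let $Z(\lambda)=\emptyset$ if there is none. We partition $X\times\widetilde X$ as follows, omitting empty sets.
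\begin{center}
\begin{tabular}{lll}
Set&Status&Width at most\\\hline
$A\times\widetilde X$&accepting&$u$\\
$Z(\lambda)\times A'_\lambda$&accepting&$c+u$\\
$R\times\widetilde{R'}$&rejecting&$2v$\\
$(R\setminus Z(\lambda))\times A'_\lambda$&rejecting&$v+c+u$
\end{tabular}
\end{center}
In the last row, if $Z(\lambda)\neq\emptyset$, we divide $R\setminus Z(\lambda)$ into subcubes by fixing the values on the support of $Z(\lambda)$. This gives the stated width.

These sets form a partition. An input whose first half is accepted lies only in the first row, because $Z(\lambda)$ avoids every $A$. Otherwise, the first half lies in a unique $R$, and the second half lies in a unique $\widetilde{R'}$ or a unique $A'_\lambda$. In the latter case, membership in $Z(\lambda)$ decides between the second and fourth rows.

The new family consists of all $Z\times\widetilde{Z'}$. Its members have width at most $2c$ and avoid the first two rows.

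The strategy answers the first $2N-1$ queries with blank pointers, and it puts the completed copy in a member $Z$ of $\mathcal Z$. One special value of the remaining variable then puts the input in the new family. It remains to find an accepting value.
\begin{itemize}
\item If the remaining variable is in the first copy, its accepting value puts the input in some $A\times\widetilde X$.
\item If it is in the second copy, give it its accepting value and the pointer $Z$. Let $A'$ be the accepting subcube reached in that copy. The variable belongs to the support of $A'$, since its other special value leaves $A'$. All other pointers are blank, so $Z(\lambda)=Z$ and the input lies in $Z(\lambda)\times A'_\lambda$.
\end{itemize}
We obtain a $(2N;2c,u+c,2v+u+c)$-system.

Applying disjunction and then conjunction gives a system with parameters
\begin{equation}
\bigl(4N;\ 2c,\ 2(u+c),\ 2v+2(u+c)\bigr).
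\end{equation}
For the values in the proposition, $u+c=(j+2)2^j$. Since $\binom{j+2}2+(j+2)=\binom{j+3}2$, the new parameters are those stated for $j+1$. The result follows by induction.\hfill$\square$

\end{document}
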